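\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\MaxSE}{MaxSE}
\DeclareMathOperator{\MeanSE}{MeanSE}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Near-Optimal Group Algebra Factorization for All Differentially Private Weighted Prefix Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best matrix factorization for releasing $n$ weighted prefix sums under differential privacy solves a dense $n\times n$ semidefinite program. The group algebra factorization of Henzinger and Upadhyay needs only fast Fourier transforms, but it is not optimal. We show that it becomes near-optimal for every weight function once its noise is correlated within bins of $O(\zeta^{-1}\log(2/\zeta))$ consecutive frequencies. This gives a deterministic algorithm, with running time $O(n\log n)+O_\zeta(n)$, whose maximum or mean error is within a factor $1+\zeta$ of the best factorization for a stream of length $(1+\zeta)n$. For the mean error we also match the optimum at length exactly $n$, for a class of weights that includes all decaying sums, sliding windows, and momentum with weight decay.
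\end{abstract}

\maketitle

\section{Introduction}

In differential privacy under continual observation \cite{dnpr,css}, a statistic of a private stream $x_0,x_1,\dots$ is published after every update. We consider \textbf{weighted prefix sums} $\sum_{j\le i}f(i-j)x_j$ for a public weight function $f$ \cite{bolot,unifying}. The choice $f\equiv1$ is continual counting. Other choices give sliding windows, decaying sums, the iterates of gradient descent with momentum and weight decay \cite{bsr}, and the output of any causal time-invariant linear filter.

The first $n$ sums form the vector $M_nx$, where $M_n=(f(i-j))_{0\le i,j<n}$ and $f(k)=0$ for $k<0$. The \textbf{Matrix Factorization Mechanism} \cite{li} writes $M_n=LR$ and releases $M_nx+Lz$, where $z$ is Gaussian with scale proportional to the largest column norm $\|R\|_{1\to2}$. Up to a factor that depends only on the privacy parameters, its worst and its average root mean squared error are
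\begin{equation}
\MaxSE(L,R)=\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad
\MeanSE(L,R)=\tfrac1{\sqrt n}\|L\|_F\|R\|_{1\to2},
\end{equation}
where $\|L\|_{2\to\infty}$ is the largest row norm. We write $\gamma_2(n)$ and $\gamma_F(n)$ for their minima over all factorizations of $M_n$.

An optimal factorization can be found by semidefinite programming or by a fixed-point iteration \cite{denisov}. Both work with dense $n\times n$ matrices, so even storing the result takes quadratic space. Henzinger and Upadhyay \cite{group} point out that these methods do not scale to long streams, and ask for optimal factors that avoid the convex program. For continual counting, explicit constructions \cite{group,nsr,tight} now reach the optimum up to an additive $o(1)$. Their analysis depends on formulas specific to $f\equiv1$.

For general $f$ there is the \textbf{Group Algebra Factorization} \cite{group}. It embeds $M_n$ in a circulant matrix of order $2n$ and takes a square root. Both of its errors equal
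\begin{equation}\label{eq:ga}
\frac1{2n}\sum_{l=0}^{2n-1}\Big|\sum_{k=0}^{n-1}f(k)e^{\pi\mathrm ikl/n}\Big|.
\end{equation}
This can miss the optimum by a constant factor. For example, let $3\mid n$, let $f(0)=f(2n/3)=1$, and let $f$ vanish elsewhere. Then \eqref{eq:ga} equals $4/3$, while $\gamma_2(n')=2/\sqrt3$ for all $n\le n'\le4n/3$.

Henzinger, Kalinin and Upadhyay \cite{binned} combined this factorization with the \textbf{binning} method of Andersson and Pagh \cite{ap}. For $f\equiv1$ they come within a factor $1+\zeta$ of \eqref{eq:ga} in time $O_\zeta(\sqrt n\log^{3/2}n)$ per row. They leave open the extension to exponential, momentum and sliding window workloads, and they ask how far the group algebra approach can be pushed.

\subsection{Contribution}

We show that the approach can be pushed essentially to the optimum, for \textbf{every weight function}. The group algebra factorization adds independent noise to each frequency. We group consecutive frequencies into short overlapping bins and allow an arbitrary covariance inside each bin. We call the result a \textbf{frequency-binned factorization} (Definition~\ref{def:binned}). The bin length that we need depends on neither $n$ nor $f$.

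\begin{theorem}[Main Theorem]\label{thm:main}
Let $f$ be any real weight function, let $0<\zeta\le1$ and $n\ge3/\zeta$, and put $n'=\lfloor(1+\zeta)n\rfloor$. For either error measure, a deterministic algorithm finds in time $O(n\log n)+n\poly(1/\zeta)$ an exact real factorization $M_n=\hat L\hat R$ with
\begin{equation}
\MaxSE(\hat L,\hat R)\le(1+\zeta)\gamma_2(n')\qquad\text{or}\qquad
\MeanSE(\hat L,\hat R)\le(1+\zeta)\gamma_F(n'),
\end{equation}
respectively. The factorization is frequency-binned, with bins of length $B=O(\zeta^{-1}\log(2/\zeta))$. It occupies $O(nB^2)$ memory, and computing $\hat Lz$ takes one fast Fourier transform of length at most $4n$ and $O(nB^2)$ further operations.
\end{theorem}

The benchmark here is a slightly longer stream. This can matter, because the optimal error may jump between two consecutive lengths. We remove the slack in two ways. For every polynomially bounded $f$, both errors are within $1+\zeta$ of the optimum at length exactly $n$ for \textbf{almost all} $n$, in time $n\poly(\log n,1/\zeta)$ (Corollary~\ref{cor:almost}). For the mean error, a further argument handles \textbf{every} $n$.

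\begin{theorem}[Exact stream length]\label{thm:exact}
For any $f$, any $n$ and any $0<\zeta\le1$, a deterministic algorithm finds in time $O(n\log n)+n\,2^{\poly(1/\zeta)}$ a frequency-binned factorization of $M_n$, with bins of length $2^{\poly(1/\zeta)}$, such that
\begin{equation}
\MeanSE(\hat L,\hat R)\le\gamma_F(n)+\zeta\,\gamma_F(2n).
\end{equation}
The right-hand side can be replaced by $(1+\zeta)\gamma_F(n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is arbitrary on $[0,0.9n]$ and vanishes beyond it;
\item[(b)] $f$ is nonnegative and nonincreasing;
\item[(c)] $f(k)=\sum_{j=0}^k\alpha^j\beta^{k-j}$ with $0\le\alpha,\beta\le1$ (weight decay and momentum).
\end{enumerate}
\end{theorem}

Cases (b) and (c) contain the three workloads named in \cite{binned}. Our memory use is linear in $n$, so we do not recover the sublinear description of $\hat L$ obtained there for counting.

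The proofs rest on one identity: cutting a noise covariance into frequency bins is the same as averaging it over cyclic time shifts. With bins of length $B$, the probability of a shift decays exponentially on the scale $n/B$. Small shifts preserve a Toeplitz workload. Large shifts do little harm, because an optimal factorization can first be made well-conditioned relative to the group algebra factorization. After binning, the squared row and column norms are trigonometric polynomials of degree less than $B$. The semidefinite program then splits into $O(n)$ small problems, coupled by a number of constraints that does not depend on $n$.

\begin{remark}[Difference from Related Works]
The closest works are \cite{group}, whose factorization corresponds to $B=1$, and \cite{binned}. The bins of \cite{binned,ap} are intervals of time on which a row of $L$ is made constant. These works, like \cite{blt}, speed up a given factorization at a small loss in accuracy. Our bins are intervals of frequencies, and we compete with all factorizations. Fawaz, Muthukrishnan and Nikolov \cite{fmn} proved that independent Fourier noise is near-optimal for circular convolution, where there is no boundary. Averaging over shifts is a standard way to use such a symmetry; compare Bennett's description of infinite Toeplitz Schur multipliers \cite{bennett}. Passing to a slightly longer stream is also a step in the construction of \cite{tight} for $f\equiv1$. Our solver uses a multiplicative update similar to that of \cite{denisov}, and its analysis follows the telescoping argument of Cohen, Cousins, Lee and Yang \cite{ccly} for the John ellipsoid.
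\end{remark}

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, $\|v\|_Y^2=v^*Yv$, and $\|\cdot\|_*$ for the nuclear norm. Running times count arithmetic operations on real numbers. Roots of unity are available, and the square root of a positive definite $B\times B$ matrix counts as $\poly(B)$ operations.

We describe a factorization by vectors $x_i,y_j$ with $x_i^*y_j=f(i-j)$, the rows of $L$ and the columns of $R$. They may be complex: splitting every coordinate into its real and imaginary parts gives a real factorization with the same norms. Restricting a factorization to a submatrix shows that $\gamma_2(n)$ and $\sqrt n\,\gamma_F(n)$ are nondecreasing. From $\|LR\|_*\le\|L\|_F\|R\|_F$ we get
\begin{equation}\label{eq:nuclear}
\|M_n\|_*/n\le\gamma_F(n)\le\gamma_2(n).
\end{equation}
The noise $Lz$ does not depend on the data, so it can be drawn before the stream starts and the factors need not be triangular.

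\begin{definition}[Extension]
Let $N\ge n$ and $\omega=e^{2\pi\mathrm i/N}$. A function $g:\Z_N\to\R$ \emph{extends} $M_n$ if $g(i-j)=f(i-j)$ for all $i,j\in[n]$. Writing $g(k)=\sum_{l\in\Z_N}\lambda_l\omega^{kl}$, we set $\|g\|_A=\sum_l|\lambda_l|$.
\end{definition}

The norm $\|\cdot\|_A$ is translation invariant and satisfies $\|gg'\|_A\le\|g\|_A\|g'\|_A$. Fix square roots $\sqrt{\lambda_l}$, let $U=\diag(\omega^{-l})_{l\in\Z_N}$, and define for all integers $i,j$
\begin{equation}\label{eq:vectors}
r_0=(\sqrt{\lambda_l})_{l\in\Z_N},\qquad r_j=U^jr_0,\qquad \ell_i=U^i\,\overline{r_0}.
\end{equation}
Then $\ell_i^*r_j=g(i-j)$ and $\|\ell_i\|^2=\|r_j\|^2=\|g\|_A$. When $N=2n$ and $g$ is $f(0),\dots,f(n-1)$ followed by zeros, this is the factorization of \cite{group} in the Fourier basis, and $\|g\|_A$ equals \eqref{eq:ga}.

\begin{definition}[Frequency-binned factorization]\label{def:binned}
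Let $g$ extend $M_n$. A \emph{window} of length $B\le N$ is a unit vector $\varphi\in\R^B$. For $a\in\Z_N$, define $J_a:\CC^N\to\CC^B$ by $(J_av)(u)=\varphi_uv(a+u)$, $u\in[B]$. Given positive definite matrices $X_a\in\CC^{B\times B}$, the frequency-binned factorization consists of the vectors
\begin{equation}
\hat\ell_i=\big(X_a^{1/2}J_a\ell_i\big)_{a\in\Z_N},\qquad
\hat r_j=\big(X_a^{-1/2}J_ar_j\big)_{a\in\Z_N},\qquad i,j\in[n].
\end{equation}
\end{definition}

Since $\sum_aJ_a^*J_a=I$, we have $\hat\ell_i^*\hat r_j=f(i-j)$ for every choice of the $X_a$. If a real noise vector is viewed as $z=(z_a)_a$ with $z_a\in\CC^B$, then
\begin{equation}\label{eq:noise}
(\hat Lz)_i=\operatorname{Re}\Big(\ell_i^*\sum_aJ_a^*X_a^{1/2}z_a\Big).
\end{equation}
The sum takes $O(NB^2)$ operations, and one Fourier transform then gives all $n$ entries.

\section{Results}

\subsection{Group Algebra Properties}

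This subsection shows that any factorization can be converted into a frequency-binned one. The lemmas of this section are proved in the Appendix.

We first need an extension whose norm is comparable to the optimal error. Tapering the weights provides one.

\begin{lemma}[Tapered extension]\label{lem:taper}
Let $1\le h\le m$. There is an explicit nonincreasing $\theta:[m]\to[0,1]$, equal to $1$ for $k\le m-h$, with the following property. The function $g$ on $\Z_{2m}$ that equals $f\theta$ on $[m]$ and vanishes elsewhere extends $M_{m-h+1}$ and satisfies
\[
\|g\|_A\le\frac{2m}h\,\gamma_F(m).
\]
\end{lemma}

In particular, tapering alone gives error at most $4\gamma_F(2n)$ for $M_n$. The next lemma says that, up to a small additive loss, every factorization is obtained from \eqref{eq:vectors} by a well-conditioned change of inner product.

\begin{lemma}[Conditioning]\label{lem:cond}
Let $0<\eta\le1$, and suppose that $x_i^*y_j=g(i-j)$ for all $i,j$ in a finite set of integers. There is a Hermitian matrix $Y$ with $\eta I\preceq Y\preceq(2/\eta)I$ such that, for all coefficients $c_i$ indexed by this set,
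\begin{align*}
\Big\|\sum c_i\ell_i\Big\|_Y^2&\le\Big\|\sum c_ix_i\Big\|^2+2\eta\Big\|\sum c_i\ell_i\Big\|^2,\\
\Big\|\sum c_jr_j\Big\|_{Y^{-1}}^2&\le\Big\|\sum c_jy_j\Big\|^2+2\eta\Big\|\sum c_jr_j\Big\|^2.
\end{align*}
\end{lemma}

The matrix $Y$ is dense. We keep only its principal submatrices on the bins. To describe the effect, associate with a window the numbers
\[
\mu_s=\frac1N\Big|\sum_{u\in[B]}\varphi_u\omega^{su}\Big|^2,\qquad s\in\Z_N.
\]
By Parseval's identity they form a probability distribution. For $s\in\Z_N$, let $|s|$ denote the cyclic distance to $0$.

\begin{lemma}[Binning is averaging over shifts]\label{lem:average}
Let $Y\in\CC^{N\times N}$ be positive definite and let $X_a=(Y_{a+u,a+u'})_{u,u'\in[B]}$. For every $v\in\CC^N$,
\[
\sum_a\|J_av\|_{X_a}^2=\sum_s\mu_s\|U^sv\|_Y^2,\qquad
\sum_a\|J_av\|_{X_a^{-1}}^2\le\sum_s\mu_s\|U^sv\|_{Y^{-1}}^2 .
\]
Moreover, $\hat\mu(k):=\sum_s\mu_s\omega^{sk}$ vanishes when $|k|\ge B$.
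\end{lemma}

A short window already makes large shifts very unlikely.

\begin{lemma}[Window]\label{lem:window}
Let $1\le h<N/2$, $0<\eta\le1$ and $d=\lceil\log_2(2/\eta)\rceil$. There is an explicit window of length $B\le2dN/h$ with $\sum_{|s|>h}\mu_s\le\eta^2$.
\end{lemma}

Together these lemmas give the structural result.

\begin{theorem}\label{thm:structure}
Let $h\ge1$, let $g$ extend $M_{n+2h}$, and let $x_i,y_j$, indexed by $-h\le i,j<n+h$, be any factorization of $M_{n+2h}$. With the window of Lemma~\ref{lem:window}, there is a frequency-binned factorization of $M_n$ such that, for all $c\in\R^n$,
\begin{align*}
\Big\|\sum_ic_i\hat\ell_i\Big\|^2&\le\sum_{s=-h}^h\mu_s\Big\|\sum_ic_ix_{i+s}\Big\|^2+4\eta\|g\|_A\|c\|_1^2,\\
\Big\|\sum_jc_j\hat r_j\Big\|^2&\le\sum_{s=-h}^h\mu_s\Big\|\sum_jc_jy_{j+s}\Big\|^2+4\eta\|g\|_A\|c\|_1^2.
\end{align*}
\end{theorem}

\begin{proof}
Take $Y$ from Lemma~\ref{lem:cond} and $X_a$ from Lemma~\ref{lem:average}. Let $v=\sum_ic_i\ell_i$. Then $U^sv=\sum_ic_i\ell_{i+s}$ and $\|U^sv\|^2=\|v\|^2\le\|g\|_A\|c\|_1^2$. By Lemma~\ref{lem:average}, the left-hand side of the first inequality equals $\sum_s\mu_s\|U^sv\|_Y^2$. For $|s|\le h$, Lemma~\ref{lem:cond} gives
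\[
\|U^sv\|_Y^2\le\Big\|\sum_ic_ix_{i+s}\Big\|^2+2\eta\|v\|^2.
\]
The other shifts contribute at most $\eta^2\cdot(2/\eta)\|v\|^2$ in total. The second inequality follows in the same way, using $Y^{-1}\preceq I/\eta$.
\end{proof}

\begin{remark}[Repeated participation]
We only need unit vectors $c$ below. The general statement also covers users who contribute up to $k$ times under a translation-invariant rule, such as a minimum separation between contributions. The difference $c$ of two neighboring streams then has $\|c\|_1\le k$, and its shifts are differences of neighboring streams of length $n+2h$. Dividing $\eta$ by $k^2$ in the proof of Theorem~\ref{thm:main} shows that bins of length $O(\zeta^{-1}\log(2k/\zeta))$ suffice in this setting. This is an existence statement; we do not claim a fast algorithm for finding the $X_a$ there.
\end{remark}

\subsection{Optimization via Binning}

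The proof of Theorem~\ref{thm:structure} starts from an optimal factorization, which we cannot afford to compute. Instead we optimize over the matrices $X_a$ directly.

\begin{lemma}[Linear-time optimization]\label{lem:solver}
Let $g$ extend $M_n$ on $\Z_N$ with $N\le8n$, and fix a window of length $B$. Let $V$ be the infimum of $\MaxSE$, or of $\MeanSE$, over all choices of the matrices $X_a$. Given the coefficients $\lambda_l$ and $0<\eta\le1$, a deterministic algorithm finds matrices $X_a$ with error at most $V+\eta\|g\|_A$, together with the exact value of $\|\hat R\|_{1\to2}$, in time $n\poly(B,1/\eta)$.
\end{lemma}

We can now prove a version of the main theorem in which the slack and the accuracy are separate parameters.

\begin{theorem}\label{thm:technical}
Let $1\le h\le n$, $m=n+3h$ and $0<\zeta\le1$. In time $O(n\log n)+n\poly(n/h,1/\zeta)$ we can find a frequency-binned factorization of $M_n$, with $N=2m$ and $B=O\big(\frac nh\log\frac{2n}{\zeta h}\big)$, that satisfies our choice of
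\[
\MaxSE(\hat L,\hat R)\le(1+\zeta)\gamma_2(m)\qquad\text{or}\qquad
\MeanSE(\hat L,\hat R)\le(1+\zeta)\sqrt{m/n}\;\gamma_F(m).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:taper} gives an extension $g$ of $M_{n+2h}$ with $N=2m\le8n$ and $\|g\|_A\le(8n/h)\gamma_F(m)$. Put $\eta=\zeta h/(40n)$, so that $5\eta\|g\|_A\le\zeta\gamma_F(m)$. The algorithm computes the $\lambda_l$ by one Fourier transform, takes the window of Lemma~\ref{lem:window}, and applies Lemma~\ref{lem:solver}. It remains to bound $V$.

For $\MaxSE$, scale an optimal factorization of $M_{n+2h}$ so that all $\|x_i\|^2$ and $\|y_j\|^2$ are at most $\gamma_2(n+2h)$. Theorem~\ref{thm:structure} gives $V\le\gamma_2(m)+4\eta\|g\|_A$.

For $\MeanSE$, scale an optimal factorization so that
\[
\frac1n\sum_{i=-h}^{n+h-1}\|x_i\|^2=\max_j\|y_j\|^2=\sqrt{\frac{n+2h}n}\,\gamma_F(n+2h)\le\sqrt{\frac mn}\,\gamma_F(m).
\]
Summing the first inequality of Theorem~\ref{thm:structure} over the rows, and applying the second to each column, gives $V\le\sqrt{m/n}\,\gamma_F(m)+4\eta\|g\|_A$. Adding the optimization error $\eta\|g\|_A$ proves both bounds.
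\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:technical} with accuracy $\zeta/3$ and $h=\lfloor\zeta n/3\rfloor\ge\zeta n/6$. Then $m\le n'\le2n$. By monotonicity, $\gamma_2(m)\le\gamma_2(n')$ and $\sqrt{m/n}\,\gamma_F(m)\le\sqrt{1+\zeta}\,\gamma_F(n')$. The error bounds follow since $1+\zeta/3\le\sqrt{1+\zeta}$. The costs of storing and applying $\hat L$ follow from \eqref{eq:noise}.
\end{proof}

A nondecreasing sequence of polynomial growth cannot jump often, so the slack is usually free.

\begin{corollary}\label{cor:almost}
Let $|f(k)|\le(k+2)^{O(1)}$ and fix $0<\zeta\le1$. For all $n$ outside a set of density zero, we can find in time $n\poly(\log n,1/\zeta)$ a factorization of $M_n$ with $\MaxSE\le(1+\zeta)\gamma_2(n)$, and one with $\MeanSE\le(1+\zeta)\gamma_F(n)$.
\end{corollary}

\begin{proof}
Assume $f\ne0$, and let $\Gamma(n)$ be $\gamma_2(n)$ or $\sqrt n\,\gamma_F(n)$. This sequence is nondecreasing, eventually positive and polynomially bounded. Theorem~\ref{thm:technical}, with accuracy $\zeta/3$ and $h=\lceil n/\log^2n\rceil$, gives the claim unless $\Gamma(n+3h)>(1+\zeta/3)\Gamma(n)$. For $n_0\le n<2n_0$ we have $3h\le H$ for an integer $H=O(n_0/\log^2n_0)$, and
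\[
\sum_{n=n_0}^{2n_0-1}\log\frac{\Gamma(n+H)}{\Gamma(n)}\le H\log\frac{\Gamma(2n_0+H)}{\Gamma(n_0)}=O\Big(\frac{n_0}{\log n_0}\Big).
\]
So only $O(n_0/(\zeta\log n_0))$ of these lengths are exceptional.
\end{proof}

\subsection{Mean Error at the Exact Stream Length}

Without slack, a shift moves a few rows and columns outside the stream, where an optimal factorization of $M_n$ gives no control. The mean error hardly notices the rows, but a single bad column determines the sensitivity. We repair these columns by splitting the spectrum in two. Where $|\lambda_l|$ is spread over many nearby frequencies, a little extra noise hides all boundary columns. The remaining frequencies are sparse. At a suitable scale, averaging over shifts makes their contribution to a boundary column nearly equal to their contribution to an interior one.

\begin{lemma}[Boundary columns]\label{lem:boundary}
For $0<\eta\le1/2$ there is an explicit integer $\nu_{\max}=\poly(1/\eta)$ with the following property. Let $g$ extend $M_n$ on $\Z_N$, where $2^{\nu_{\max}}\le N\le4n$. Then for some $2\le\nu\le\nu_{\max}$, the window of Lemma~\ref{lem:window} with $h=\lfloor N/2^\nu\rfloor$ admits a frequency-binned factorization with
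\[
\MeanSE(\hat L,\hat R)\le\gamma_F(n)+O(\sqrt\eta)\,\|g\|_A .
\]
\end{lemma}

For the usual weight functions, this additive error is also a relative error.

\begin{lemma}\label{lem:classes}
In cases (a), (b) and (c) of Theorem~\ref{thm:exact}, $M_n$ has an explicit extension with $N\le4n$ and $\|g\|_A\le C\gamma_F(n)$, for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For general $f$, take $g$ from Lemma~\ref{lem:taper} with $m=2n$ and $h=n$, so that $N=4n$ and $\|g\|_A\le4\gamma_F(2n)$. In cases (a), (b) and (c), take $g$ from Lemma~\ref{lem:classes}. Let $\eta$ be a small constant times $\zeta^2$.

If $N\ge2^{\nu_{\max}}$, run Lemma~\ref{lem:solver} for each window in Lemma~\ref{lem:boundary} and keep the best result. Otherwise use the constant window of length $B=N$. Its distribution $\mu$ is the point mass at $0$, so Lemmas~\ref{lem:cond} and~\ref{lem:average} give $V\le\gamma_F(n)+2\eta\|g\|_A$, and we again run Lemma~\ref{lem:solver}. In both cases $B\le2^{\poly(1/\zeta)}$, and the error is at most $\gamma_F(n)+O(\sqrt\eta)\|g\|_A$.
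\end{proof}

\section{Conclusion and Open Questions}

For every weighted prefix sum, correlating the group algebra noise across a bounded number of neighboring frequencies gives a near-optimal factorization. For fixed accuracy, finding and applying it costs no more, asymptotically, than a fast Fourier transform.

Three questions remain. We do not know whether $\gamma_2(n)$ can be matched within $1+\zeta$ in nearly linear time for every $f$ and every $n$, with no slack. We do not know whether the exponential dependence on $1/\zeta$ in Theorem~\ref{thm:exact} is necessary. Finally, under repeated participation short bins still suffice, and it would be useful to find the best matrices $X_a$ quickly in that setting.

\begin{thebibliography}{99}

\bibitem{ap} J.~D. Andersson and R.~Pagh. Streaming private continual counting via binning. In \emph{SaTML}, 2025. arXiv:2412.07093.

\bibitem{bennett} G.~Bennett. Schur multipliers. \emph{Duke Mathematical Journal}, 44(3):603--639, 1977.

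\bibitem{bolot} J.~Bolot, N.~Fawaz, S.~Muthukrishnan, A.~Nikolov, and N.~Taft. Private decayed predicate sums on streams. In \emph{ICDT}, 2013.

\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem{ccly} M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{COLT}, 2019.

\bibitem{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \emph{NeurIPS}, 2022.

\bibitem{blt} K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, and A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. In \emph{FOCS}, 2024. arXiv:2404.16706.

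\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{fmn} N.~Fawaz, S.~Muthukrishnan, and A.~Nikolov. Nearly optimal private convolution. In \emph{ESA}, 2013. arXiv:1301.6447.

\bibitem{binned} M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Binned group algebra factorization for differentially private continual counting. arXiv:2504.04398.

\bibitem{nsr} M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

\bibitem{tight} M.~Henzinger, N.~Kalinin, J.~Upadhyay, and S.~Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

\bibitem{group} M.~Henzinger and J.~Upadhyay. Improved differentially private continual observation using group algebra. In \emph{SODA}, 2025. arXiv:2412.02840.

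\bibitem{unifying} M.~Henzinger, J.~Upadhyay, and S.~Upadhyay. A unifying framework for differentially private sums under continual observation. In \emph{SODA}, 2024. arXiv:2307.08970.

\bibitem{bsr} N.~P. Kalinin and C.~H. Lampert. Banded square root matrix factorization for differentially private model training. In \emph{NeurIPS}, 2024. arXiv:2405.13763.

\bibitem{li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \emph{The VLDB Journal}, 24(6):757--781, 2015.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:taper}}

\begin{proof}
Let $N=2m$. Let $g_0(k)=(m-k)f(k)$ for $k\in[m]$, and $g_0(k)=0$ for $m\le k<N$. Pad $M_m$ with zeros to an $N\times N$ matrix. In the orthonormal basis $v_l=(\omega^{il}/\sqrt N)_i$, its $l$-th diagonal entry is
\[
\frac1N\sum_{i,j\in[m]}f(i-j)\omega^{-(i-j)l}=\frac1N\sum_kg_0(k)\omega^{-kl},
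\]
the $l$-th Fourier coefficient of $g_0$. The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm. By \eqref{eq:nuclear}, $\|g_0\|_A\le m\gamma_F(m)$.

We now remove the factor $m-k$, using the argument behind P\'olya's criterion. Let $\psi(x)=1/x$ for $x\ge h$, and $\psi(x)=(2h-x)/h^2$ for $0\le x\le h$. This function is positive, decreasing and convex. Hence, on the integers $0\le x\le m$,
\[
\psi(x)=\psi(m)+\sum_{t=1}^mc_t\max(t-x,0)\qquad\text{with all }c_t\ge0 .
\]
For $t\le m$, the function $\max(t-|x|,0)$ on $\Z_N$ is the autocorrelation of an interval of length $t$, so its Fourier coefficients are nonnegative. The same therefore holds for $\psi(|x|)$, and its norm $\|\cdot\|_A$ equals its value $\psi(0)=2/h$.

Set $g(k)=g_0(k)\psi(|k-m|)$. Then $\|g\|_A\le(2m/h)\gamma_F(m)$. On $[m]$ we have $g=f\theta$ with $\theta(k)=(m-k)\psi(m-k)$, which has the stated properties. Finally, $g(-k)=0$ for $1\le k\le m$, so $g$ extends $M_{m-h+1}$.
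\end{proof}

\subsection{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
For positive definite $X$, define $\clip(X)=(X^{-1}+\eta I)^{-1}+\eta I$. Looking at each eigenvalue shows that
\begin{equation}\label{eq:clip}
\eta I\preceq\clip(X)\preceq\tfrac2\eta I,\qquad
\clip(X)\preceq X+\eta I,\qquad
\clip(X)^{-1}\preceq X^{-1}+\eta I .
\end{equation}

Let $L$ and $L_0$ have rows $x_i^*$ and $\ell_i^*$, and let $R$ and $R_0$ have columns $y_j$ and $r_j$, so that $LR=L_0R_0$. Multiplying $L$ on the right by the orthogonal projection onto the range of $R$ preserves $LR$ and does not increase $LL^*$. We may thus assume that $L$ has the same range as $LR$, which lies in the range of $L_0$.

Put $T=L_0^\dagger L$, and let $Q=I-L_0^\dagger L_0$ be the projection onto the kernel of $L_0$. Then $L_0T=L$ and $R_0=TR+QR_0$. The matrix $Y_0=TT^*+Q/\eta+\eta I$ satisfies
\[
L_0Y_0L_0^*=LL^*+\eta L_0L_0^* .
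\]
For $S=(T\;\;\eta^{-1/2}Q)$ we have $SS^*\preceq Y_0$, and so $S^*Y_0^{-1}S\preceq I$. Therefore
\[
R_0=S\begin{pmatrix}R\\ \eta^{1/2}R_0\end{pmatrix}
\qquad\text{implies}\qquad
R_0^*Y_0^{-1}R_0\preceq R^*R+\eta R_0^*R_0 .
\]
By \eqref{eq:clip}, $Y=\clip(Y_0)$ has the required properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
Expanding the square in $\mu_s$ and summing over $s$ gives
\[
\hat\mu(k)=\sum_{u-u'\equiv k\ (\mathrm{mod}\ N)}\varphi_u\varphi_{u'},
\]
an empty sum when $|k|\ge B$. Substituting $l=a+u$ and $l'=a+u'$, we obtain
\begin{equation}\label{eq:kernel}
\sum_a\|J_av\|_{X_a}^2=\sum_{l,l'}\overline{v(l)}\,Y_{l,l'}\,v(l')\,\hat\mu(l-l')=\sum_s\mu_s\|U^sv\|_Y^2 .
\end{equation}
By the Schur complement formula, $X_a^{-1}$ is at most the corresponding principal submatrix of $Y^{-1}$ in the semidefinite order. Applying \eqref{eq:kernel} to $Y^{-1}$ proves the inequality.
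\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

\begin{proof}
We use a discrete B-spline. Let $c=\lceil N/h\rceil\le2N/h$, and let $P(z)$ be $(1+z+\dots+z^{c-1})^d$ reduced modulo $z^N-1$. Let $\varphi$ be its coefficient vector, of length $B=\min(N,cd)$, scaled to unit norm. Then $\mu_s$ is proportional to $|P(\omega^s)|^2$.

The coefficients of $P$ sum to $c^d$, so Parseval's identity and the Cauchy--Schwarz inequality give $\sum_s|P(\omega^s)|^2\ge Nc^{2d}/(cd)$. For $s\ne0$,
\[
|P(\omega^s)|\le|\sin(\pi s/N)|^{-d}\le\Big(\frac N{2|s|}\Big)^d\le\Big(\frac{ch}{2|s|}\Big)^d .
\]
Since $\sum_{s>h}(h/s)^{2d}\le h/(2d-1)$, it follows that
\[
\sum_{|s|>h}\mu_s\le\frac{cd}N\cdot\frac{2h\,4^{-d}}{2d-1}\le4^{1-d}\le\eta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}

\begin{proof}
We may assume $\|g\|_A=1$. Then $V\le1$, by taking all $X_a=I$. We obtain error $V+O(\eta)$, which suffices after rescaling $\eta$. Write $X$ for the block diagonal matrix with blocks $X_a$, and put $\row_i(X)=\|\hat\ell_i\|^2$ and $\col_j(X)=\|\hat r_j\|^2$. These have the form $v^*Xv$ and $v^*X^{-1}v$ for fixed unit vectors $v$.

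\textbf{Step 1: few constraints suffice.}
The $u$-th entry of $J_a\ell_i$ is $\omega^{-ia}\omega^{-iu}\varphi_u\ell_0(a+u)$, and the factor $\omega^{-ia}$ does not affect norms. Hence $\row_i(X)=P(2\pi i/N)$ for a nonnegative trigonometric polynomial $P$ of degree less than $B$. Its coefficients can be computed in time $O(NB^2)$. The same holds for $\col_j(X)$. In particular, all row and column norms can be evaluated exactly within the stated time.

Markov's inequality \cite{be} states that a real polynomial $Q$ of degree $k$ satisfies $\max|Q'|\le(k^2/b)\max|Q|$ on $[-b,b]$. Consider an arc of length $1/(4B)$, rotated to be centered at $0$. Substituting $t=\tan(x/2)$ gives $P(x)=Q(t)/(1+t^2)^B$, where $\deg Q\le2B$ and the denominator lies in $[1,2]$. So $\max|P'|=O(B^3)\max P$ on this arc.

For $n\ge2$, the arc $[0,2\pi(n-1)/N]$ has length at least $\pi/8$, so it is a union of such arcs and obeys the same bound. Consequently, there is a grid $G\subseteq[n]$ of $O(B^3/\eta)$ nearly equally spaced points such that, for every $X$,
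\begin{equation}\label{eq:grid}
\max_{i\in[n]}\row_i(X)\le(1+\eta)\max_{i\in G}\row_i(X),\qquad
\max_{j\in[n]}\col_j(X)\le(1+\eta)\max_{j\in G}\col_j(X).
\end{equation}
If $n=O(B^3/\eta)$, we take $G=[n]$.

\textbf{Step 2: weighted averages.}
Let $p,q$ be distributions on $[n]$, with $p$ uniform in the case of $\MeanSE$. We find, in time $n\poly(B)$, a matrix $X$ with
\begin{equation}\label{eq:oracle}
\sum_ip_i\row_i(X)\le\Gamma,\qquad\sum_jq_j\col_j(X)\le\Gamma,\qquad\text{where }\Gamma=V+3\eta .
\end{equation}
Let $\tau_a=\sum_u\varphi_u^2|\lambda_{a+u}|$, so that $\sum_a\tau_a=1$. Bins with $\tau_a=0$ play no role, and we set $X_a=I$ there. For the others, define
\[
\rho_a=\sum_ip_i(J_a\ell_i)(J_a\ell_i)^*+\frac{\eta^2\tau_a}BI,\qquad
\sigma_a=\sum_jq_j(J_ar_j)(J_ar_j)^*+\frac{\eta^2\tau_a}BI .
\]
These matrices depend on $p$ and $q$ only through $\sum_ip_i\omega^{ik}$ and $\sum_jq_j\omega^{jk}$ for $|k|<B$, so all of them can be formed in time $O(NB^2)$. Set
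\[
X_a=\rho_a^{-1/2}\big(\rho_a^{1/2}\sigma_a\rho_a^{1/2}\big)^{1/2}\rho_a^{-1/2}.
\]
Then $X_a\rho_aX_a=\sigma_a$. Thus $X$ is a stationary point, and hence a minimizer, of the convex function
\[
\Phi(X)=\sum_a\tr(\rho_aX_a)+\sum_a\tr(\sigma_aX_a^{-1}),
\]
and at $X$ the two sums are equal.

Let $X^\circ$ be any choice of blocks, with error $V^\circ$. Scale it so that its row term (the maximum or the mean of the $\row_i$) and $\max_j\col_j$ both equal $V^\circ$. By \eqref{eq:clip}, each of the two sums in $\Phi(\clip(X^\circ))$ is at most $V^\circ+\eta+\eta^2\cdot2/\eta$. Taking the infimum over $X^\circ$ proves \eqref{eq:oracle}.

\textbf{Step 3: from averages to maxima.}
For positive definite $X^1,\dots,X^T$ and $v\ne0$,
\begin{equation}\label{eq:harmonic}
v^*\Big(\frac1T\sum_t(X^t)^{-1}\Big)^{-1}v\le\Big(\frac1T\sum_t\frac1{v^*X^tv}\Big)^{-1}\le\prod_t(v^*X^tv)^{1/T}.
\end{equation}
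The first inequality follows by averaging the Cauchy--Schwarz bounds $(X^t)^{-1}\succeq vv^*/(v^*X^tv)$. The second compares the harmonic and geometric means. Let $T=\lceil\eta^{-1}\ln(2|G|)\rceil$.

Fix $q$, and consider $\MaxSE$. Start with $p^1$ uniform on $G$. For $t=1,\dots,T$, let $X^t$ be the output of Step 2 on $(p^t,q)$, and let $p_i^{t+1}$ be proportional to $p_i^t\row_i(X^t)$. By \eqref{eq:oracle}, each normalizing constant is at most $\Gamma$. So for every $i\in G$,
\[
1\ge p_i^{T+1}\ge\frac1{|G|\,\Gamma^T}\prod_t\row_i(X^t).
\]
By \eqref{eq:harmonic}, the block diagonal matrix $X(q)=\big(\frac1T\sum_t(X^t)^{-1}\big)^{-1}$ has $\row_i(X(q))\le e^\eta\Gamma$ for all $i\in G$. Since $\col_j$ is linear in $X^{-1}$, it also has $\sum_jq_j\col_j(X(q))\le\Gamma$. For $\MeanSE$, simply let $X(q)$ be the output of Step 2 with $p$ uniform on $[n]$.

Now repeat the argument for the columns. Start with $q^1$ uniform on $G$, let $q_j^{t+1}$ be proportional to $q_j^t\col_j(X(q^t))$, and output $X=\frac1T\sum_tX(q^t)$. The row bound is preserved, because $\row_i$ is linear in $X$. Applying \eqref{eq:harmonic} to the matrices $X(q^t)^{-1}$ gives $\col_j(X)\le e^\eta\Gamma$ for all $j\in G$. By \eqref{eq:grid}, the error is at most $(1+\eta)e^\eta\Gamma=V+O(\eta)$. Step 2 is called at most $T^2$ times.
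\end{proof}

\subsection{Proof of Lemma~\ref{lem:boundary}}

\begin{proof}
Normalize $\|g\|_A=1$. Then $\gamma:=\gamma_F(n)\le1$, and the weights $w_l=|\lambda_l|$ sum to $1$. Lemma~\ref{lem:cond}, applied to a suitably scaled optimal factorization, gives a matrix $Y$ with $\eta I\preceq Y\preceq(2/\eta)I$ and
\begin{equation}\label{eq:start}
\frac1n\sum_{i\in[n]}\|\ell_i\|_Y^2\le\gamma+2\eta,\qquad
\|r_j\|_{Y^{-1}}^2\le\gamma+2\eta\quad\text{for }j\in[n].
\end{equation}
With $d$ as in Lemma~\ref{lem:window}, set
\[
K=\lceil\eta^{-3}\rceil,\qquad D_0=\lceil\log_2(16/\eta^2)\rceil,\qquad D_1=\lceil64\pi dK/\eta^2\rceil,
\]
and let $D=D_0+D_1+d+2$ and $\nu_{\max}=KD$.

\textbf{Step 1: splitting the spectrum.}
For $t\ge0$, cut $\{0,\dots,N-1\}$ into consecutive segments of length $2^t$, the last possibly shorter. Let $S_t$ consist of the $K$ heaviest frequencies of each segment, or all of them if there are fewer than $K$. Ties are broken by a fixed order, so that $S_{t+1}\subseteq S_t$. The $K$ sets $S_t\setminus S_{t+D}$ for $t=0,D,\dots,(K-1)D$ are disjoint. Fix such a $t$ for which $S_t\setminus S_{t+D}$ has weight at most $1/K\le\eta^3$, and put $S=S_{t+D}$.

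\textbf{Step 2: choosing the window.}
For the $D_1$ integers $\nu$ with $t+D_0\le\nu<t+D_0+D_1$, define
\[
E(\nu)=\sum_{l\in S}w_l\sum_{\substack{l'\in S\\ |l-l'|<d2^{\nu+2}}}\frac{2\pi|l-l'|}{2^\nu}.
\]
We have $d2^{\nu+2}\le2^{t+D}$. For fixed $l$, the frequencies $l'$ that ever occur therefore lie in at most four segments of level $t+D$, and there are at most $4K$ of them. For fixed $l$ and $l'$, the terms $2\pi|l-l'|/2^\nu$ that occur are below $8\pi d$ and halve as $\nu$ increases, so they sum to at most $16\pi d$. Hence $\sum_\nu E(\nu)\le64\pi dK$, and we can fix $\nu$ with $E(\nu)\le\eta^2$.

Take the window of Lemma~\ref{lem:window} for $h=\lfloor N/2^\nu\rfloor\ge N/2^{\nu+1}$. Then
\begin{equation}\label{eq:scales}
B\le d2^{\nu+2},\qquad h\le\frac{\eta^2N}{16\cdot2^t}\le\frac{\eta^2n}4 .
\end{equation}

\textbf{Step 3: extra noise, and the rows.}
For an endpoint $e\in\{0,n-1\}$ and a segment $Q$ of level $t$, let $v_{e,Q}$ be $r_e$ with all entries outside $Q\setminus S_t$ set to zero. For fixed $e$ these vectors have disjoint supports. Let $\Pi_e$ be the orthogonal projection onto their span, and put
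\[
Z=\eta^{-2}(\Pi_0+\Pi_{n-1}),\qquad W=(Y+Z)^{-1}\preceq Y^{-1}\preceq I/\eta .
\]
We use the frequency-binned factorization obtained from $Y+Z$ by Lemma~\ref{lem:average}.

A frequency in $Q\setminus S_t$ carries at most a $1/K$ fraction of the weight of $Q$. Therefore
\[
\tr\big(\Pi_e\diag(w)\big)\le\sum_Q\max_{l\in Q\setminus S_t}w_l\le\frac1K,
\]
where an empty maximum is $0$. Since $\sum_{i\in\Z_N}\ell_i\ell_i^*=N\diag(w)$, we get $\sum_{i\in\Z_N}\|\ell_i\|_Z^2\le2N/(K\eta^2)\le8\eta n$. For $|s|\le h$, the bounds \eqref{eq:start} and \eqref{eq:scales} give
\[
\sum_{i\in[n]}\|\ell_{i+s}\|_Y^2\le n(\gamma+2\eta)+2h/\eta\le n(\gamma+3\eta).
\]
For the other shifts, of total probability at most $\eta^2$, this sum is at most $2n/\eta$. Altogether,
\begin{equation}\label{eq:rows}
\frac1n\sum_{i\in[n]}\|\hat\ell_i\|^2\le\gamma+13\eta .
\end{equation}

\textbf{Step 4: the columns.}
Let $r_j^S$ be $r_j$ with all entries outside $S$ set to zero, and define
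\[
F(j)=\Big(\sum_s\mu_s\|r_{j+s}\|_W^2\Big)^{1/2},\qquad
F_S(j)=\Big(\sum_s\mu_s\|r^S_{j+s}\|_W^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:average}, $\|\hat r_j\|\le F(j)$. For interior columns, \eqref{eq:start} and Lemma~\ref{lem:window} give
\begin{equation}\label{eq:interior}
F(j)^2\le\gamma+3\eta\qquad(h\le j\le n-1-h).
\end{equation}

We first show that only $S$ matters near an endpoint $e$. Let $|j-e|\le2h$, and recall that $r_j(l)=\omega^{-(j-e)l}r_e(l)$. On a segment of level $t$, the factor $\omega^{-(j-e)l}$ varies by at most $4\pi h2^t/N\le\eta^2$. So the part of $r_j$ outside $S_t$ is within distance $\eta^2$ of a vector $v$ in the range of $\Pi_e$ with $\|v\|\le1$. Since $Y+Z\succeq\eta^{-2}vv^*$, we have $\|v\|_W\le\eta$. The part of $r_j$ on $S_t\setminus S$ has norm at most $\eta^{3/2}$. Thus
\[
\|r_j-r_j^S\|_W\le\eta+\eta^{-1/2}(\eta^2+\eta^{3/2})\le3\eta .
\]
For every other $j$, this norm is at most $\eta^{-1/2}$. By Minkowski's inequality,
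\begin{equation}\label{eq:sparse}
|F(j)-F_S(j)|\le(9\eta^2+\eta)^{1/2}\le3\sqrt\eta\qquad(|j-e|\le h).
\end{equation}

Next we show that $F_S$ varies slowly. As in \eqref{eq:kernel},
\[
F_S(j)^2=\sum_{l,l'\in S}\overline{r_0(l)}\,W_{l,l'}\,r_0(l')\,\hat\mu(l-l')\,\omega^{j(l-l')} .
\]
Here $|W_{l,l'}|\le1/\eta$ and $|r_0(l)r_0(l')|\le(w_l+w_{l'})/2$. Also $|\hat\mu(l-l')|\le1$, and this factor vanishes unless $|l-l'|<B\le d2^{\nu+2}$. If $|j-j'|\le h$, then $|\omega^{j(l-l')}-\omega^{j'(l-l')}|\le2\pi|l-l'|/2^\nu$. Hence
\begin{equation}\label{eq:slow}
|F_S(j)^2-F_S(j')^2|\le E(\nu)/\eta\le\eta\qquad(|j-j'|\le h).
\end{equation}

Finally, let $j\in[n]$ be a column not covered by \eqref{eq:interior}. Put $j'=h$ if $j<h$, and $j'=n-1-h$ otherwise. Then $j$ and $j'$ are within $h$ of each other and of the same endpoint. By \eqref{eq:sparse} and \eqref{eq:slow}, $F(j)\le F(j')+7\sqrt\eta$. With \eqref{eq:interior}, this gives $\|\hat r_j\|^2\le\gamma+O(\sqrt\eta)$ for all $j\in[n]$. Combining this with \eqref{eq:rows} proves the lemma.
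\end{proof}

\subsection{Proof of Lemma~\ref{lem:classes}}

\begin{proof}
In cases (a) and (b), let $g$ be $f(0),\dots,f(n-1)$ followed by zeros on $\Z_{2n}$.

(a) Apply Lemma~\ref{lem:taper} with $m=n$ and $h=\lceil n/10\rceil$. The taper equals $1$ on the support of $f$, so $\|g\|_A\le20\gamma_F(n)$.

(b) Let $g_1$ be the function from Lemma~\ref{lem:taper} with $m=n$ and $h=\lceil n/2\rceil$, so that $\|g_1\|_A\le4\gamma_F(n)$. Put $b=f(\lfloor n/2\rfloor)$. The difference $g-g_1$ equals $f(1-\theta)$ on $[n]$ and is supported on $\lfloor n/2\rfloor<k<n$. It is bounded by $b$, and its total variation around $\Z_{2n}$ is at most $3b$. Summation by parts shows that its $l$-th Fourier coefficient is $O(b/(1+|l|))$. Thus $\|g-g_1\|_A=O(b\log(2n))$.

The numbers $1/(k+\frac12)$, $k\in\Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm ix/2}$ on $[0,2\pi]$. So the Toeplitz matrix with entries $1/(i-j+\frac12)$ has spectral norm at most $\pi$. Pairing it with $M_n$ and using \eqref{eq:nuclear},
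\[
\gamma_F(n)\ge\frac1{\pi n}\sum_{k\in[n]}\frac{(n-k)f(k)}{k+1/2}=\Omega(b\log(2n)).
\]
Therefore $\|g\|_A=O(\gamma_F(n))$.

(c) By Lemma~\ref{lem:taper} with $m=2n$ and $h=n$, it suffices to show that $\gamma_F(2n)\le7\gamma_F(n)$. Splitting the sum that defines $f$ gives
\[
f(k+k'+1)=\alpha^{k'+1}f(k)+\beta^{k+1}f(k')\qquad(k,k'\ge0).
\]
Let $b=\max\{f(k):0\le k\le(n-1)/2\}$. The identity implies that $f\le2b$ on $[n]$. It also writes the lower left $n\times n$ block of $M_{2n}$ as
\[
f(n+i-j)=\alpha^{n-j}f(i)+\beta^{i+1}f(n-1-j),
\]
a sum of two rank-one matrices, each of which has a factorization with $\MaxSE$ at most $2b$. The rest of $M_{2n}$ is $M_n\oplus M_n$. Scale each of these factorizations so that its row and column terms are equal, and concatenate them. This gives $\gamma_F(2n)\le\gamma_F(n)+4b$.

At least half of the rows of $M_n$ contain the entry $b$. In any factorization, each such row has $\|x_i\|\max_j\|y_j\|\ge b$. Hence $\gamma_F(n)\ge b/\sqrt2$, and $\gamma_F(2n)\le(1+4\sqrt2)\gamma_F(n)\le7\gamma_F(n)$.
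\end{proof}

\end{document}
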